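# A SHARP FRICTION THRESHOLD FOR UNDERDAMPED LANGEVIN DESCENT–ASCENT IN NONLINEAR DISTRIBUTIONAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the entropy-regularized bilinear game, underdamped Langevin descent–ascent is known to be stable exactly when $\tau\gamma_x\gamma_y>\|B\|_{\rm op}^2$. The proof uses a closed linear equation for the means, which general games do not have. We show that the same threshold governs nonlinear games. For displacement convex-concave games with modulus $\alpha$ and cross-player Lipschitz constant $b$, the dynamics converge globally and exponentially whenever $\alpha\gamma_x\gamma_y>b^2$. The rate is independent of the dimension and of the smoothness of each player's own potential, and for equal frictions it is optimal within a factor of ten. For payoffs with no convexity in the strategy variables, we prove local exponential convergence under the same inequality, with $\alpha$ determined by the variance of Lipschitz functions at equilibrium. Consequently, a friction polynomial in the inverse temperature locally stabilizes every bounded smooth game that is convex-concave in the laws. The bilinear game attains the threshold in both results.

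## 1 INTRODUCTION

Mean-field Langevin descent–ascent (MFL–DA) seeks a mixed Nash equilibrium by letting each player run a Langevin diffusion against the opponent's current law. Adding velocities can accelerate a single sampler, but in a game it also delays each player's reaction to the other.

Anonymous (2026, Thm. 1) quantified this effect for the payoff $x^\top By$ with Gaussian references. At temperature $\tau$ and frictions $\gamma_x,\gamma_y$, the dynamics are exponentially stable if and only if $\tau\gamma_x\gamma_y>\|B\|_{\rm op}^2$. Beyond that payoff, their paper gives an unstable example and then turns to a double-loop algorithm. The following question remains:

*Does the bilinear threshold guarantee stability for nonlinear games, where the players interact through their entire laws?*

We show that it does. Our contributions are the following.

- For displacement convex-concave games, we prove global exponential convergence up to the bilinear threshold (Thm. 1). This contains the convergence statement of Anonymous (2026, Thm. 1) and removes its Fisher information hypothesis.
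- Without convexity in the strategy variables, we prove exponential convergence from a Wasserstein neighborhood of equilibrium under a condition of the same form (Thm. 2). No log-Sobolev or Poincaré constant enters the condition.
- We show that the threshold is sharp in both settings when the players have equal moduli, and that the explicit global rate is optimal up to a universal factor (Prop. 1).
- For all bounded games considered by Anonymous (2026), we give an explicit stabilizing friction. It reduces their total Langevin time from $O(\varepsilon^{-1}\log(1/\varepsilon))$ to $O(\log(1/\varepsilon))$ (Cor. 1).

## 2 Related work

**Underdamped dynamics for minimization.** Lu (2026) obtained accelerated entropy decay for convex potentials by correcting the entropy with the time derivative of a squared Wasserstein distance. Monmarché (2026) extended the result to displacement-convex free energies, and Li & Lu (2026) developed a kinetic evolution variational inequality. Our global proof uses Lu's corrector, and Lemma 5 is an inequality of the same type as theirs. We derive it from entropic optimal transport, which gives the exact constants we need and permits time-dependent Lipschitz forces. Our local proof uses the $L^2$ hypocoercivity of Dolbeault et al. (2015), but only qualitatively.

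**Underdamped dynamics with general interactions.** Kazeykina et al. (2024) and Schuh (2022) prove contraction for sufficiently weak law dependence. Monmarché (2023) and Gervais & Herda (2024) study Vlasov–Fokker–Planck equations with nonsymmetric kernels. These works treat the nonconservative interaction as a perturbation and do not identify the zero-sum threshold. In finite dimensions, the competition between damping and skew positional forces is classical in mechanics (Kirillov, 2013). Lemma 2 follows the energy-plus-cross-term method familiar there.

**Langevin dynamics for minimax optimization.** Overdamped MFL–DA converges globally for strongly convex-concave payoffs (Cai et al., 2025). For general smooth payoffs it converges locally (Seo et al., 2026; Wang & Chizat, 2026) but can oscillate (Mourrat & Pillaud-Vivien, 2026). Our two theorems are underdamped counterparts of these convergence results. The closest work is Anonymous (2026), whose double-loop algorithm builds on Kim et al. (2024).

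## 3 Notation and problem setting

### 3.1 Notation

The index $i\in\{x,y\}$ labels the players. Their position laws are $\rho\in\mathcal P_2(\mathbb R^{d_x})$ and $\sigma\in\mathcal P_2(\mathbb R^{d_y})$, and their position–velocity laws are $\mu$ and $\nu$. In any dimension, $g_\tau=\mathcal N(0,\tau I)$. We write $\mathrm{KL}$ for relative entropy and $W_1,W_2$ for Wasserstein distances. The entropy $\mathrm{Ent}(\rho)=\int\rho\log\rho$ takes values in $(-\infty,\infty]$ on $\mathcal P_2$ and is $W_2$-lower semicontinuous. In proofs, $C$ may change from line to line.

### 3.2 Problem setting

For $\tau>0$, the objective and its Nikaido–Isoda error are
$$E(\rho,\sigma)=L(\rho,\sigma)+\tau\mathrm{KL}(\rho|g_1)-\tau\mathrm{KL}(\sigma|g_1),\qquad \mathrm{NI}(\rho,\sigma)=\sup_{\bar\sigma}E(\rho,\bar\sigma)-\inf_{\bar\rho}E(\bar\rho,\sigma).$$
We assume that $L$ has first variations, and set
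$$\psi_x=\frac{\delta L}{\delta\rho},\qquad \psi_y=-\frac{\delta L}{\delta\sigma},\qquad U_i(\rho,\sigma,z)=\frac\tau2|z|^2+\psi_i(\rho,\sigma,z).$$

**Assumption 1 (Convexity-concavity in the laws).** *Along mixtures, $L$ is convex in $\rho$ and concave in $\sigma$.*

**Assumption 2 (Lipschitz forces).** *For some $\ell<\infty$ and both players,*
$$|\nabla\psi_i(\rho,\sigma,z)-\nabla\psi_i(\rho',\sigma',z')|\le\ell\big(|z-z'|+W_1(\rho,\rho')+W_1(\sigma,\sigma')\big).$$

**Assumption 3 (Equilibrium).** *There are $\rho^\star,\sigma^\star\in\mathcal P_2$ with $\rho^\star\propto e^{-U_x^\star/\tau}$ and $\sigma^\star\propto e^{-U_y^\star/\tau}$, where a star on a function denotes evaluation at $(\rho^\star,\sigma^\star)$.*

By Asm. 1, this pair is the mixed Nash equilibrium. Put $\mu^\star=\rho^\star\otimes g_\tau$ and $\nu^\star=\sigma^\star\otimes g_\tau$. These assumptions cover the bilinear game. They also cover every game satisfying Asm. 1–3 of Anonymous (2026), for which existence is given by Kim et al. (2024, Prop. 2.1).

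The *coupling strength* $b\le\ell$ is the smallest constant such that, for all arguments,
$$\begin{aligned}|\nabla\psi_x(\rho,\sigma,x)-\nabla\psi_x(\rho,\sigma',x)|&\le bW_1(\sigma,\sigma'),\\ |\nabla\psi_y(\rho,\sigma,y)-\nabla\psi_y(\rho',\sigma,y)|&\le bW_1(\rho,\rho').\end{aligned}$$
If $L=\iint K\,d\rho\,d\sigma$ with $K\in C^2$, then $b=\sup\|\nabla_x\nabla_yK\|_{\rm op}$.

We study direct underdamped MFL–DA, which is well posed by Asm. 2:
$$\begin{aligned}dX_t&=V^x_tdt,& dV^x_t&=-\big(\gamma_xV^x_t+\nabla U_x(\rho_t,\sigma_t,X_t)\big)dt+\sqrt{2\gamma_x\tau}\,d\mathcal B^x_t,\\ dY_t&=V^y_tdt,& dV^y_t&=-\big(\gamma_yV^y_t+\nabla U_y(\rho_t,\sigma_t,Y_t)\big)dt+\sqrt{2\gamma_y\tau}\,d\mathcal B^y_t.\end{aligned}\tag{1}$$
Here $\mu_t=\mathrm{Law}(X_t,V_t^x)$ and $\nu_t=\mathrm{Law}(Y_t,V^y_t)$ have position marginals $\rho_t,\sigma_t$, and $\mu_0,\nu_0\in\mathcal P_2$.

Given moduli $\alpha_x,\alpha_y>0$, define
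$$b_*^2=\gamma_x\gamma_y\,\frac{\gamma_y\alpha_x+\gamma_x\alpha_y}{\gamma_x+\gamma_y},\qquad\theta=\frac b{b_*}.\tag{2}$$
Thus $b_*^2\ge\gamma_x\gamma_y\min\{\alpha_x,\alpha_y\}$, with equality when $\alpha_x=\alpha_y$.

## 4 Global stability of direct underdamped dynamics

We first separate the individual gaps from the interaction:
$$F_x(\rho)=E(\rho,\sigma^\star)-E^\star,\qquad F_y(\sigma)=E^\star-E(\rho^\star,\sigma),$$
$$I(\rho,\sigma)=L(\rho,\sigma)-L(\rho,\sigma^\star)-L(\rho^\star,\sigma)+L^\star.$$
Let $D_x,D_y$ be the Bregman divergences of $L(\cdot,\sigma^\star)$ and $-L(\rho^\star,\cdot)$ at equilibrium. For example, $D_x(\rho)=L(\rho,\sigma^\star)-L^\star-\int\psi_x^\star\,d(\rho-\rho^\star)$.

**Lemma 1 (Gap decomposition).** *Under Asm. 1–3,*
$$F_x=\tau\mathrm{KL}(\rho|\rho^\star)+D_x,\qquad 0\le D_x\le\tfrac\ell2W_1^2(\rho,\rho^\star),$$
*and likewise for $y$. Moreover, $|I|\le bW_1(\rho,\rho^\star)W_1(\sigma,\sigma^\star)$. If $F_x\ge\frac{a_x}2W_1^2(\cdot,\rho^\star)$ and $F_y\ge\frac{a_y}2W_1^2(\cdot,\sigma^\star)$ with $a_x,a_y>0$, then*
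$$F_x+F_y\le\mathrm{NI}\le\Big(1+\frac{b^2}{a_xa_y}\Big)(F_x+F_y).$$

The next lemma replaces the Routh–Hurwitz criterion. In its applications, $H_i$ is an energy, $S_i$ is a corrector, $k_i$ and $w_i$ measure velocity and position errors, and $J_i$ is the work done against the opponent's force. Set
$$s_x=\frac{\gamma_x\sqrt{\alpha_y}}{b_*},\quad s_y=\frac{\gamma_y\sqrt{\alpha_x}}{b_*},\quad p_i=\frac{1+s_i^2}{\gamma_i},\quad c=\frac{s_x^2-1}{\gamma_x}=\frac{1-s_y^2}{\gamma_y}.$$
The two expressions for $c$ agree by (2).

**Lemma 2 (Two-player Lyapunov function).** *Let $\theta<1$. Suppose that real numbers with $k_i\ge0$ and $r_i\ge w_i\ge0$ satisfy*
$$\begin{gathered}H_i\ge\tfrac12(k_i^2+\alpha_iw_i^2),\qquad m_i\ge\alpha_iw_i^2,\qquad S_i\ge\tfrac{\gamma_i}2r_i^2-k_ir_i,\\ |I|\le bw_xw_y,\qquad|J_x|\le bk_xw_y,\qquad|J_y|\le bk_yw_x.\end{gathered}\tag{3}$$
*Then, for some $\epsilon_0>0$ depending only on the frictions and moduli,*
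$$\Phi:=\sum_i(p_iH_i+S_i)-cI\ \ge\ \epsilon_0(H_x+H_y),$$
$$\Psi:=\sum_i(s_i^2k_i^2+m_i)+(p_x+c)J_x+(p_y-c)J_y\ \ge\ (1-\theta)\sum_i(s_i^2k_i^2+m_i).$$

Both lemmas are proved in Sec. A. The function $\Psi$ is chosen so that $\Phi'\le-\Psi$ whenever
$$H_i'\le-\gamma_ik_i^2-J_i,\qquad(S_x+S_y)'\le\sum_i(k_i^2-m_i),\qquad I'=J_x-J_y.\tag{4}$$
The main task is to establish (3) and (4) for the nonlinear dynamics with no loss in the constants. This can be done globally under the following condition.

**Assumption 4 (Displacement convexity-concavity).** *For every $\sigma$, the map $\rho\mapsto L(\rho,\sigma)+\frac\tau2\int|x|^2d\rho$ is $\alpha_x$-convex along $W_2$ geodesics. For every $\rho$, the map $\sigma\mapsto-L(\rho,\sigma)+\frac\tau2\int|y|^2d\sigma$ is $\alpha_y$-convex along $W_2$ geodesics.*

Define
$$\mathcal H_t=\tau\mathrm{KL}(\mu_t|\mu^\star)+\tau\mathrm{KL}(\nu_t|\nu^\star)+D_x(\rho_t)+D_y(\sigma_t).$$
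The last two terms are nonnegative, and they vanish when $L$ is affine in each law.

**Theorem 1 (Global convergence).** *Let Asm. 1–4 hold and $b<b_*$. There are $C_0,\kappa_0>0$, depending only on $(\gamma_x,\gamma_y,\alpha_x,\alpha_y)$, such that every solution of (1) with $\mathcal H_0<\infty$ satisfies, for all $t\ge0$,*
$$\mathcal H_t\le C_0e^{-\kappa_0(1-\theta)t}\,\mathcal H_0,\qquad\mathrm{NI}(\rho_t,\sigma_t)\le\Big(1+\frac{b^2}{\alpha_x\alpha_y}\Big)\mathcal H_t.$$
*If $\gamma_x=\gamma_y=\gamma$ and $\alpha_x=\alpha_y=\alpha$, one may take*
$$C_0=3+\frac{2\gamma^2}\alpha,\qquad\kappa_0=\frac{\alpha\gamma}{2\alpha+\gamma^2}.$$

The proof is in Sec. B.

**Remark 1.** Let $L=\iint K\,d\rho\,d\sigma$, where $K$ is any convex-concave $C^2$ function with bounded Hessian. An equilibrium exists because the overdamped flow is a strict $W_2$ contraction under synchronous coupling (see Cai et al., 2025). Asm. 4 holds with $\alpha_x=\alpha_y=\tau$, so Thm. 1 gives global convergence whenever
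$$\tau\gamma_x\gamma_y>\sup_{x,y}\|\nabla_x\nabla_yK(x,y)\|_{\rm op}^2.$$
The blocks $\nabla_x^2K$ and $\nabla_y^2K$ enter neither the condition nor the rate. The choice $K=x^\top By$ recovers the bilinear result.

## 5 Local stability without displacement convexity

### 5.1 The threshold for general games

We now drop Asm. 4, so the equilibrium laws may be multimodal. Curvature is replaced by the *spread constant* of Alon et al. (1998),
$$\varsigma_x^2=\sup\{\mathrm{Var}_{\rho^\star}(f):f\text{ is 1-Lipschitz}\},$$
with $\varsigma_y$ defined from $\sigma^\star$. It equals one for a standard Gaussian. It is at most the trace of the covariance, so it can stay bounded when energy barriers make the Poincaré constant exponentially large.

Write $\Delta_t=W_2(\mu_t,\mu^\star)+W_2(\nu_t,\nu^\star)$.

**Theorem 2 (Local convergence).** *Let Asm. 1–3 hold, and let $\nabla\psi_x^\star,\nabla\psi_y^\star$ be bounded. Define $b_*$ by (2) with $\alpha_i=\tau/\varsigma_i^2$, and suppose $b<b_*$. Then there are $r,C,\kappa>0$ such that every solution of (1) with $\Delta_0\le r$ satisfies*
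$$\Delta_t^2\le Ce^{-\kappa t}\Delta_0\qquad(t\ge0),$$
$$\mathrm{KL}(\mu_t|\mu^\star)+\mathrm{KL}(\nu_t|\nu^\star)+\mathrm{NI}(\rho_t,\sigma_t)\le Ce^{-\kappa t}\Delta_0\qquad(t\ge1).$$

The initial laws need not have densities. The proof, in Sec. C, applies Lemma 2 with a corrector built from velocity reversal and the inverse of the equilibrium generator. To leading order, the interaction enters the derivative of this corrector through a pairing whose sign is fixed by Asm. 1.

**Corollary 1 (Bounded games).** *Let Asm. 1–3 of Anonymous (2026) hold, with $|\psi_x|,|\psi_y|\le M$. Then the conclusions of Thm. 2 hold whenever*
$$\sqrt{\gamma_x\gamma_y}>\frac{b\,(\sqrt\tau+2\sqrt M)}{\tau}.$$
*For such frictions, there is $K_0$ independent of $\varepsilon$ such that $K_0$ rounds of their anchored scheme, followed by (1), reach $\mathrm{NI}\le\varepsilon$ in total Langevin time $O(\log(1/\varepsilon))$.*

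This friction bound is dimension-free. The constants $r,C,\kappa,K_0$ depend on the game, and we do not claim polynomial bounds for them.

### 5.2 Sharpness

**Proposition 1.** *For $d_x=d_y=1$ and $\alpha,b>0$, consider the kernel $K(x,y)=bxy+\frac{\alpha-\tau}2(x^2-y^2)$. It satisfies Asm. 1–4 with coupling strength $b$ and $\alpha_x=\alpha_y=\alpha$. If $\alpha=\tau$, then also $\nabla\psi_i^\star=0$ and $\varsigma_i=1$.*

1. *If $b\ge b_*$, there are arbitrarily small translates of $(\mu^\star,\nu^\star)$ from which (1) does not converge to equilibrium.*
2. *If $b<b_*$ and $\gamma_x=\gamma_y$, there is a solution for which the exponential decay rate of $\mathcal H_t$ is at most ten times the explicit rate in Thm. 1.*

Cor. 1 and Prop. 1 are proved in Sec. D.

**Remark 2.** Thm. 2 is also sharp among bounded games. The kernel $B\epsilon^{-2}\sin(\epsilon x)\sin(\epsilon y)$ has $b=B$ and standard Gaussian equilibria. With equal frictions, Anonymous (2026, Thm. 2) proves $W_2$-instability for $B^2>\tau\gamma^2$ and small $\epsilon$. Our Thm. 2 gives $W_2$-stability for $B^2<\tau\gamma^2$ and every $\epsilon$.

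## 6 Conclusion

Among games with a given coupling strength and a common modulus, bilinear coupling is the worst case for the stability of underdamped descent–ascent. This holds globally under displacement convexity and locally without it. In view of the overdamped oscillations of Mourrat & Pillaud-Vivien (2026), we do not expect friction alone to make Thm. 2 global. The optimal threshold for unequal moduli, and finite-particle and discrete-time versions of the results, are left open.

## CONTENTS OF THE APPENDIX

- Sec. A proves the estimates shared by both theorems.
- Sec. B proves global convergence.
- Sec. C proves local convergence.
- Sec. D treats bounded games and sharpness.

## A PROOFS OF THE COMMON ESTIMATES

### A.1 Proof of Lemma 1

The formula for $F_i$ follows from the Gibbs form of the equilibrium, and $D_i\ge0$ follows from Asm. 1. With $\rho^s=(1-s)\rho^\star+s\rho$,
$$D_x=\int_0^1\!\!\int\big[\psi_x(\rho^s,\sigma^\star)-\psi_x^\star\big]d(\rho-\rho^\star)\,ds,\qquad I=\int_0^1\!\!\int\big[\psi_x(\rho^s,\sigma)-\psi_x(\rho^s,\sigma^\star)\big]d(\rho-\rho^\star)\,ds.$$
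The brackets have Lipschitz constants at most $\ell sW_1(\rho,\rho^\star)$ and $bW_1(\sigma,\sigma^\star)$. Kantorovich–Rubinstein duality gives the bounds on $D_x$ and $I$.

Since $E=E^\star+F_x-F_y+I$,
$$\mathrm{NI}=F_x(\rho)+F_y(\sigma)+\sup_{\bar\sigma}\big[I(\rho,\bar\sigma)-F_y(\bar\sigma)\big]+\sup_{\bar\rho}\big[-I(\bar\rho,\sigma)-F_x(\bar\rho)\big].$$
Both suprema are nonnegative. The first is at most
$$\sup_{w\ge0}\big[bW_1(\rho,\rho^\star)w-\tfrac{a_y}2w^2\big]\le \frac{b^2}{a_xa_y}F_x(\rho),$$
and the second is bounded symmetrically. ∎

### A.2 Proof of Lemma 2

We have $p_x+c=2s_x\sqrt{\alpha_y}/b_*$ and $p_y-c=2s_y\sqrt{\alpha_x}/b_*$. Hence
$$(p_x+c)|J_x|\le2\theta\,(s_xk_x)(\sqrt{\alpha_y}w_y)\le\theta(s_x^2k_x^2+m_y).$$
Adding the symmetric inequality proves the bound on $\Psi$.

For $q>1/\gamma_i$, put $A_i(q)=q\alpha_i+\gamma_i-1/q$. Minimizing over $k_i$ in (3) gives
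$$qH_i+S_i\ge\tfrac12q\alpha_iw_i^2+\tfrac12(\gamma_i-1/q)r_i^2\ge\tfrac12A_i(q)w_i^2.$$
We claim that $A_x(p_x)A_y(p_y)>c^2b_*^2$. The numbers $s_x^2-1$ and $1-s_y^2$ have the same sign, so by symmetry we may assume $s_x\ge1\ge s_y$. Then
$$A_x(p_x)A_y(p_y)>\frac{\gamma_xs_x^2}{1+s_x^2}\cdot\frac{\alpha_y}{\gamma_y}=\frac{b_*^2}{\gamma_x\gamma_y}\,\frac{s_x^4}{1+s_x^2}>\frac{b_*^2}{\gamma_x\gamma_y}(s_x^2-1)(1-s_y^2)=c^2b_*^2.$$
For small $\epsilon_0$, the claim persists with $q_i=p_i-\epsilon_0>1/\gamma_i$ in place of $p_i$. Therefore
$$\Phi-\epsilon_0(H_x+H_y)\ge\tfrac12\sum_iA_i(q_i)w_i^2-|c|b_*w_xw_y\ge0.\qquad∎$$

### A.3 Chain rule

By Asm. 2, the increment of $L$ under a displacement of $(X,Y)$ equals its first-order term, up to an error quadratic in the $L^2$ norm of the displacement. Suppose $\dot X=V^x$ and $\dot Y=V^y$, with velocities continuous in $L^2$, and let $\rho,\sigma$ be the position laws. Define
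$$\begin{gathered}\phi_i=\psi_i(\rho,\sigma,\cdot)-\psi_i^\star,\\ J_x=\mathbb E\big[V^x\cdot(\nabla\psi_x(\rho,\sigma,X)-\nabla\psi_x(\rho,\sigma^\star,X))\big],\\ J_y=\mathbb E\big[V^y\cdot(\nabla\psi_y(\rho,\sigma,Y)-\nabla\psi_y(\rho^\star,\sigma,Y))\big].\end{gathered}\tag{5}$$
Differentiating the definitions of $I$ and $D_i$ then gives
$$I'=J_x-J_y,\qquad D_i'=\mathbb E[V^i\cdot\nabla\phi_i]-J_i.\tag{6}$$

## B PROOFS FOR GLOBAL STABILITY

### B.1 Auxiliary lemmas

Consider one player in $\mathbb R^d$:
$$dX_t=V_tdt,\qquad dV_t=-(\gamma V_t+f_t(X_t))dt+\sqrt{2\gamma\tau}\,d\mathcal B_t.\tag{7}$$
We assume that $f_t$ is Lipschitz uniformly in $t$, and that $\|f_t-f_s\|_\infty\le C_T|t-s|$ on each $[0,T]$. Both forces in (1) have these properties.

For $\mu=\mathrm{Law}(X,V)$ with position marginal $\rho$, define
$$k^2=2\tau\mathrm{KL}(\mu|\rho\otimes g_\tau)=\mathbb E|V|^2+2\tau\mathrm{Ent}(V|X)+\tau d\log(2\pi\tau),\tag{8}$$
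where $\mathrm{Ent}(V|X)$ is the expected entropy of the conditional law. A law with mean $a$ has relative entropy at least $|a|^2/(2\tau)$ with respect to $g_\tau$. Thus
$$\mathbb E\big|\mathbb E[V|X]\big|^2\le k^2.\tag{9}$$
Finally, set
$$\mathcal K(\mu)=\tau\mathrm{Ent}(\rho)+\tfrac12k^2=\tau\mathrm{Ent}(\mu)+\tfrac12\mathbb E|V|^2+\text{const}.$$

The first lemma is the standard entropy balance. We include a proof because the force is only Lipschitz.

**Lemma 3.** *If $\mu_0\in\mathcal P_2$ has finite entropy, then for $0\le s\le t$,*
$$\mathcal K(\mu_t)+\gamma\int_s^tk_r^2\,dr\le\mathcal K(\mu_s)-\int_s^t\mathbb E[V_r\cdot f_r(X_r)]\,dr.$$
*In particular, $k_t$ and $\mathrm{Ent}(\rho_t)$ are locally bounded.*

*Proof.* Divide $[s,t]$ into intervals of length $\delta$. On each interval, first run $\dot x=v$, $\dot v=-f_r(x)$. Then run the Ornstein–Uhlenbeck velocity dynamics for time $\delta$ with $x$ fixed.

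The first flow preserves Lebesgue measure, so it changes $\mathcal K$ by $-\int\mathbb E[V\cdot f_r(X)]dr$. The second preserves $\rho$ and multiplies $k^2$ by at most $e^{-2\gamma\delta}$, by the Gaussian log-Sobolev inequality. It therefore decreases $\mathcal K$ by at least $\gamma\delta k_+^2$, where $k_+$ is the value after the step.

Sum over the intervals and let $\delta\to0$. Since the coefficients are Lipschitz, the splitting converges to (7) in $L^2$, uniformly on $[s,t]$. Lower semicontinuity of $\mathcal K$ and $k^2$, together with Fatou's lemma, gives the inequality. Local boundedness follows because $\mathrm{Ent}(\rho_t)$ is bounded below in terms of the second moment. ∎

**Lemma 4.** *Let $\Gamma\in\mathcal P_2(\mathbb R^{2d})$ have finite entropy and marginals $\Gamma_0,\Gamma_1$. For every $\lambda>0$,*
$$W_2^2(\Gamma_0,\Gamma_1)\le\int|x-x'|^2d\Gamma+2\lambda\mathrm{Ent}(\Gamma)+\lambda d\log(2\pi\lambda)-\lambda\big(\mathrm{Ent}(\Gamma_0)+\mathrm{Ent}(\Gamma_1)\big).$$

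*Proof.* Suppose first that the marginals have bounded densities and supports. We use the dynamical formula for entropic transport (Chen et al., 2016), in the form of Chizat et al. (2020, Eq. (4)). It states that the infimum of the right side over couplings equals
$$\inf\int_0^1\!\!\int\Big(|v_s|^2+\frac{\lambda^2}4|\nabla\log\varrho_s|^2\Big)d\varrho_s\,ds,$$
taken over solutions of $\partial_s\varrho+\nabla\cdot(\varrho v)=0$ joining $\Gamma_0$ to $\Gamma_1$. By the Benamou–Brenier formula, this is at least $W_2^2(\Gamma_0,\Gamma_1)$.

In general, condition $\Gamma$ on $\{z:|z|\le n,\ \Gamma(z)\le n\}$ and let $n\to\infty$. The conditioned laws converge in $W_2$, and their entropies converge by dominated convergence. The marginal entropies are lower semicontinuous and appear with a negative sign, so the inequality passes to the limit. ∎

**Lemma 5 (Second-order variational inequality).** *Let $\mu_0,\bar\rho\in\mathcal P_2$ have finite entropy. Put $w_t=W_2(\rho_t,\bar\rho)$ and $u=w^2/2$, and let $T_t$ be the optimal map from $\rho_t$ to $\bar\rho$. Then $u$ is locally Lipschitz, $|u'|\le kw$ almost everywhere, and, in distributions on $(0,\infty)$,*
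$$u''+\gamma u'\le k_t^2+\tau\big(\mathrm{Ent}(\bar\rho)-\mathrm{Ent}(\rho_t)\big)+\mathbb E\big[f_t(X_t)\cdot(T_t(X_t)-X_t)\big].$$

*Proof.* Denote the last expectation by $P_t$. It is continuous in $t$, by stability of the unique optimal plan. All remainders below are locally uniform in $t$.

*First derivative.* The curve $t\mapsto X_t$ is $C^1$ in $L^2$, so $u$ is locally Lipschitz. Fix a point $t$ where $u$ is differentiable, and put $\bar X=T_t(X_t)$. For $h$ of either sign, $u(t+h)\le\frac12\mathbb E|X_{t+h}-\bar X|^2$, with equality at $h=0$. Hence $u'(t)=\mathbb E[(X_t-\bar X)\cdot V_t]$, and (9) gives $|u'|\le kw$.

*Cost of a coupling.* For $h>0$,
$$X_{t+h}=X_t+hV_t-\tfrac{h^2}2\big(\gamma V_t+f_t(X_t)\big)+M_h+O_{L^2}(h^{5/2}).$$
Here $M_h=\sqrt{2\gamma\tau}\int_t^{t+h}(t+h-r)\,d\mathcal B_r$ is centered, independent of $(X_t,V_t)$, and $O_{L^2}(h^{3/2})$. Therefore
$$\tfrac12\mathbb E|X_{t+h}-\bar X|^2=u+hu'+\tfrac{h^2}2\big(\mathbb E|V_t|^2-\gamma u'+P_t\big)+O(h^{5/2}).\tag{10}$$

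*Entropy of the coupling.* Let $\Gamma=\mathrm{Law}(X_{t+h},\bar X)$. Fix $X_t$ and the Brownian increments after time $t$. By Gronwall's inequality, the map $V_t\mapsto X_{t+h}$ differs from $h\,\mathrm{Id}$ by a map with Lipschitz constant at most $Ch^2$. For small $h$ it is thus bi-Lipschitz, with Jacobian determinant at least $h^d(1-Ch)^d$.

Further conditioning increases expected $\mathrm{Ent}$, by convexity, and $\bar X$ is a function of $X_t$. The change-of-variables formula now gives
$$\mathrm{Ent}(\Gamma)=\mathrm{Ent}(\bar\rho)+\mathrm{Ent}(X_{t+h}|\bar X)\le\mathrm{Ent}(\bar\rho)+\mathrm{Ent}(V_t|X_t)-d\log h+O(h).\tag{11}$$

*Conclusion.* Apply Lemma 4 with $\lambda=\tau h^2$ and insert (10) and (11). The terms in $\log h$ cancel, and (8) yields
$$u(t+h)-u(t)-hu'(t)\le\tfrac{h^2}2\Big(k_t^2-\gamma u'(t)+P_t+\tau\mathrm{Ent}(\bar\rho)-\tau\mathrm{Ent}(\rho_{t+h})\Big)+O(h^{5/2}).$$
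Integrate against a nonnegative $\chi\in C_c^\infty(0,\infty)$ and move the time shifts onto $\chi$. The left side becomes
$$\int u(t)\big[\chi(t-h)-\chi(t)+h\chi'(t)\big]dt=\tfrac{h^2}2\int u\chi''+o(h^2).$$
Divide by $h^2/2$ and let $h\downarrow0$. ∎

### B.2 Proof of Thm. 1

Let $w_x=W_2(\rho_t,\rho^\star)$ and $w_y=W_2(\sigma_t,\sigma^\star)$. Define $k_i$ by (8) and $J_i$ by (5), and set
$$H_i=F_i+\tfrac12k_i^2,\qquad m_i=F_i+\tfrac{\alpha_i}2w_i^2,\qquad S_i=\big(\tfrac12w_i^2\big)'+\tfrac{\gamma_i}2w_i^2,\qquad r_i=w_i.$$
The chain rule for relative entropy gives $\mathcal H=H_x+H_y$.

*Verification of (3).* Entropy is displacement convex (McCann, 1997), so $F_i$ is $\alpha_i$-convex along geodesics. Its minimum is zero, attained at equilibrium, and hence $F_i\ge\alpha_iw_i^2/2$. This gives the bounds on $H_i$ and $m_i$. By Lemma 1, it also gives the stated bound on $\mathrm{NI}$. The bounds on $S_i$, $I$ and $J_i$ follow from Lemma 5, Lemma 1 and (9), respectively.

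*Verification of (4).* Up to a constant, $H_x=\mathcal K(\mu_t)+\mathbb EU_x^\star(X_t)+D_x$. Lemma 3 and (6) give $H_x'\le-\gamma_xk_x^2-J_x$ in distributions, and likewise for $y$.

Apply Lemma 5 to each player, with the equilibrium law as $\bar\rho$. Bounding its last term by the tangent inequality from Asm. 4 gives
$$\begin{aligned}S_x'&\le k_x^2+E(\rho^\star,\sigma_t)-E(\rho_t,\sigma_t)-\tfrac{\alpha_x}2w_x^2,\\ S_y'&\le k_y^2+E(\rho_t,\sigma_t)-E(\rho_t,\sigma^\star)-\tfrac{\alpha_y}2w_y^2.\end{aligned}$$
The term $E(\rho_t,\sigma_t)$ cancels in the sum, leaving $\sum_i(k_i^2-m_i)$. The identity for $I'$ is (6).

*Decay.* We have $|S_i|\le k_iw_i+\gamma_iw_i^2/2$ and $|I|\le b_*w_xw_y$. Together with Lemma 2, this gives constants $C_1,\kappa_0$, depending only on the frictions and moduli, such that
$$\epsilon_0\mathcal H\le\Phi\le C_1\mathcal H,\qquad\kappa_0\Phi\le\sum_i(s_i^2k_i^2+m_i).$$
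Thus $\Phi'\le-\Psi\le-\kappa_0(1-\theta)\Phi$ in distributions. For almost all $s<t$, it follows that
$$\mathcal H_t\le(C_1/\epsilon_0)\,e^{-\kappa_0(1-\theta)(t-s)}\mathcal H_s.$$
Lemma 3 gives $\limsup_{s\downarrow0}\mathcal H_s\le\mathcal H_0$, and lower semicontinuity extends the estimate to every $t$.

*Explicit constants.* For equal frictions and moduli, $s_i=1$, $p_i=2/\gamma$ and $c=0$. Young's inequality gives
$$-\frac{k_i^2}{2\gamma}\le S_i\le\frac{k_i^2}{2\gamma}+\gamma w_i^2.$$
Consequently,
$$\frac{\mathcal H}\gamma\le\Phi\le\sum_i\Big(\frac2\gamma F_i+\frac3{2\gamma}k_i^2+\gamma w_i^2\Big).$$
The right side is at most $(3/\gamma+2\gamma/\alpha)\mathcal H$. It is also at most $(2/\gamma+\gamma/\alpha)\sum_i(k_i^2+m_i)$. These two bounds give the stated $C_0$ and $\kappa_0$. ∎

## C PROOFS FOR LOCAL STABILITY

Under the hypotheses of Thm. 2, each equilibrium potential is a Lipschitz perturbation of a quadratic. Such Gibbs measures satisfy log-Sobolev and Talagrand inequalities (Kim et al., 2024, Prop. 3.2), and hence a Poincaré inequality. By tensorization, so do $\mu^\star$ and $\nu^\star$. In this section, constants may depend on the game and the frictions.

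### C.1 Auxiliary lemmas

The first two lemmas let us treat initial laws that are close to equilibrium only in $W_2$. They adapt the coupling of Guillin & Wang (2012) and the Harris argument of Hairer & Mattingly (2011).

**Lemma 6 (Smoothing).** *Let $\mu_t,\hat\mu_t$ be laws of solutions of (7) with forces $f,\hat f$. If $\|f_s-\hat f_s\|_\infty\le\eta$ on $[t,t+1]$, then*
$$\mathrm{KL}(\mu_{t+1}|\hat\mu_{t+1})\le C\big(W_2^2(\mu_t,\hat\mu_t)+\eta^2\big),$$
*where $C$ depends only on $\gamma$, $\tau$ and the spatial Lipschitz constant of $\hat f$.*

*Proof.* Take $t=0$ and deterministic starting points $z,\hat z$. Let $a$ be the cubic polynomial with $(a,\dot a)(0)=\hat z-z$ and $(a,\dot a)(1)=0$. The process $(X+a,V+\dot a)$ starts at $\hat z$ and ends at $(X_1,V_1)$. It solves the equation with force $\hat f$ and the additional velocity drift
$$\ddot a+\gamma\dot a+\hat f_s(X+a)-f_s(X).$$
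This drift is bounded by $C(|z-\hat z|+\eta)$. Girsanov's theorem and data processing prove the claim for point masses. Joint convexity of $\mathrm{KL}$, applied to an optimal initial coupling, proves the general case. ∎

**Lemma 7 (Forgetting the initial law).** *Suppose $|f_t(x)-\tau x|\le G$ for $t\le T$. Let $\mu_t,\hat\mu_t$ solve (7) with this same force, and let $W_2(\mu_0,\hat\mu_0)\le1$. Then*
$$W_1(\mu_t,\hat\mu_t)+W_2^2(\mu_t,\hat\mu_t)\le Ce^{-\lambda t}W_2(\mu_0,\hat\mu_0)\qquad(t\le T),$$
*where $C,\lambda>0$ depend only on $G,\gamma,\tau,d$ and the spatial Lipschitz constant.*

*Proof.* The matrix $A$ of the linear drift $(v,-\tau x-\gamma v)$ is Hurwitz. Choose an inner-product norm on phase space in which $\|e^A\|_{\rm op}\le q<1$.

Over any unit interval, a solution started at $z$ ends at $Z=e^Az+\Xi$, where $\Xi$ is the sum of a Gaussian vector with fixed law and a uniformly bounded vector. Thus $\mathbb E|\Xi|^4\le C$, and every coupling of two transitions satisfies
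$$\mathbb E|Z-\hat Z|^2\le q|z-\hat z|^2+C_2$$
for a constant $C_2>0$. We use a maximal coupling. Lemma 6 and the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ give
$$\mathbb P(Z\ne\hat Z)\le1-\tfrac12e^{-C|z-\hat z|^2}.$$

Put $R^2=2C_2/(1-q)$, $\delta=\frac12e^{-CR^2}$ and $\beta=\delta/(2C_2)$, and define the cost
$$\mathsf d(z,\hat z)=\mathbf 1_{z\ne\hat z}+\beta|z-\hat z|^2.$$
Then
$$\mathbb E\,\mathsf d(Z,\hat Z)\le\begin{cases}1-\delta/2+\beta q|z-\hat z|^2,&0<|z-\hat z|\le R,\\ 1+\beta\frac{1+q}2|z-\hat z|^2,&|z-\hat z|>R,\end{cases}$$
and the expectation vanishes if $z=\hat z$. Hence each step contracts the expected cost by a fixed factor $\vartheta<1$.

For the first step we need a bound that is small when $z$ is near $\hat z$. Let $P,\hat P$ be the two transition laws, and let $|z-\hat z|\le1$. Cauchy–Schwarz, the fourth-moment bound and Lemma 6 give
$$\begin{aligned}\mathbb E\,\mathsf d(Z,\hat Z)&\le\int\big(1+2\beta|\xi-e^Az|^2\big)\,|P-\hat P|(d\xi)\\&\le C\Big(\int\big(\sqrt{dP}-\sqrt{d\hat P}\big)^2\Big)^{1/2}\le C\,\mathrm{KL}(P|\hat P)^{1/2}\le C|z-\hat z|.\end{aligned}$$
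For $|z-\hat z|>1$, the contraction gives the bound $C|z-\hat z|^2$.

Starting from an optimal coupling, the expected cost at time $n\ge1$ is therefore at most $C\vartheta^nW_2(\mu_0,\hat\mu_0)$. Both $|z-\hat z|$ and $|z-\hat z|^2$ are at most $C\mathsf d(z,\hat z)$. Synchronous coupling covers the times between integers. ∎

We next describe the equilibrium generator of one player. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu^\star)$, and let $L_0^2$ be its mean-zero subspace. Write $\Pi$ for averaging over the velocity and $\mathsf Rh(x,v)=h(x,-v)$. The generator and its adjoint are
$$\mathcal G=v\cdot\nabla_x-\nabla U^\star\cdot\nabla_v-\gamma v\cdot\nabla_v+\gamma\tau\Delta_v,\qquad\mathcal A=\mathcal G^*=\mathsf R\mathcal G\mathsf R.$$
We use two known facts.

First, $C_c^\infty$ is a core for $\mathcal G$ when the potential is locally Lipschitz and bounded below (Conrad & Grothaus, 2010). Hence $-\langle\mathcal Ag,g\rangle=\gamma\tau\|\nabla_vg\|^2$ on the domain of $\mathcal A$. By cutoff and mollification, every Lipschitz function $\phi(x)$ lies in both domains, with $\mathcal G\phi=v\cdot\nabla\phi=-\mathcal A\phi$.

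Second, $\|e^{t\mathcal A}\|_{L_0^2\to L_0^2}\le Ce^{-\lambda t}$ for a $C^2$ potential with bounded Hessian whose Gibbs measure satisfies a Poincaré inequality (Dolbeault et al., 2015). Their constants depend on the potential only through the Hessian bound and the Poincaré constant. Mollification approximates $\psi^\star$ and $\nabla\psi^\star$ uniformly and keeps these two quantities bounded, so the estimate extends to our $C^{1,1}$ potential. In particular, $\mathcal A$ has a bounded inverse on $L_0^2$.

For $h\in L_0^2$, define
$$g=(-\mathcal A)^{-1}h,\qquad S(h)=\tfrac\tau2\langle\mathsf Rh,g\rangle,\qquad k=\sqrt\tau\,\|(1-\Pi)h\|,\qquad r=\sqrt\tau\,\|(1-\Pi)g\|.$$
The operator $\mathsf R(-\mathcal A)^{-1}$ is bounded and self-adjoint. Also, $\gamma\tau\|\nabla_vg\|^2=\langle h,g\rangle\le C\|h\|^2$.

**Lemma 8 (Velocity-reversal corrector).**

*(a) We have $S(h)\ge\frac\gamma2r^2-kr$. If $(1+h)\mu^\star$ is a probability law with position marginal $\rho$, then*
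$$W_1(\rho,\rho^\star)\le\min\{r,\ \varsigma\|\Pi h\|\}.$$

*(b) For every Lipschitz function $\phi(x)$, $\ \tau\langle\nabla\phi,\nabla_v\mathsf Rg\rangle=\langle\phi,h\rangle$.*

*(c) Let $Q\in L^2_{\rm loc}([0,\infty);L^2(\mu^\star)^d)$. Suppose $h_t$ is locally bounded in $L_0^2$ and*
$$\langle h_t,\chi\rangle=\int_0^t\big(\langle h_s,\mathcal G\chi\rangle+\langle Q_s,\nabla_v\chi\rangle\big)ds\qquad\text{for all }\chi\in C_c^\infty.$$
*Then $\|h_t\|^2$ and $S(h_t)$ are locally absolutely continuous, and*
$$\tfrac12\tfrac d{dt}\|h\|^2=-\gamma\tau\|\nabla_vh\|^2+\langle Q,\nabla_vh\rangle,\qquad\tfrac d{dt}S(h)=-\tau\langle\mathsf Rh,h\rangle+\tau\langle Q,\nabla_v\mathsf Rg\rangle.$$

*Proof.* (a) Let $h_o,g_o$ be the parts of $h,g$ that are odd in $v$. Then $\langle\mathsf Rh,g\rangle=\langle h,g\rangle-2\langle h_o,g_o\rangle$. The Gaussian Poincaré inequality gives $\tau\langle h,g\rangle\ge\gamma r^2$. Odd functions are orthogonal to the range of $\Pi$, so $\tau\langle h_o,g_o\rangle\le kr$. This proves the bound on $S$.

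For a 1-Lipschitz function $\phi(x)$,
$$\langle h,\phi\rangle=-\langle g,v\cdot\nabla\phi\rangle=-\langle(1-\Pi)g,v\cdot\nabla\phi\rangle\le r.$$
Also, $\langle h,\phi\rangle=\langle\Pi h,\phi-\int\phi\,d\rho^\star\rangle\le\varsigma\|\Pi h\|$. Take the supremum over $\phi$.

(b) Gaussian integration by parts gives
$$\tau\langle\nabla\phi,\nabla_v\mathsf Rg\rangle=\langle v\cdot\nabla\phi,\mathsf Rg\rangle=-\langle\mathcal G\phi,g\rangle=\langle\phi,h\rangle.$$

(c) Suppose first that $Q$ is smooth and compactly supported. Duhamel's formula gives a classical solution of $h'=\mathcal Ah+\nabla_v^*Q$ with $h_0=0$, and the first identity is immediate. The second follows from $S'=\tau\langle\mathsf Rg,h'\rangle$ and
$$\langle\mathsf Rg,\mathcal Ah\rangle=\langle\mathsf R\mathcal Ag,h\rangle=-\langle\mathsf Rh,h\rangle.$$
The first identity bounds $\sup_{t\le T}\|h_t\|^2+\int_0^T\|\nabla_vh\|^2$ by $C\int_0^T\|Q\|^2$. By linearity and density, the construction and both integrated identities extend to general $Q$.

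Finally, weak solutions are unique. By the core property, the difference of two solutions can be tested against $e^{(t-s)\mathcal G}\chi$, which shows that it vanishes. ∎

### C.2 Proof of Thm. 2

*Step 1: an auxiliary pair.* Let $\tilde\mu_t,\tilde\nu_t$ solve the linear equations (7) with the true forces $\nabla U_i(\rho_t,\sigma_t,\cdot)$, started from $\mu^\star,\nu^\star$. Write
$$\tilde\mu_t=(1+h_x)\mu^\star,\qquad\tilde\nu_t=(1+h_y)\nu^\star,\qquad N^2=\|h_x\|^2+\|h_y\|^2.$$
On finite time intervals, the forces differ from $\nabla U_i^\star$ by bounded functions. By Girsanov's theorem, $h_i$ therefore exists and is locally bounded in $L_0^2$.

Evaluate $\phi_i,J_i,D_i,I$ along the auxiliary pair, whose position laws we call $\tilde\rho_t,\tilde\sigma_t$. Put
$$e_i=\nabla\psi_i(\rho_t,\sigma_t,\cdot)-\nabla\psi_i(\tilde\rho_t,\tilde\sigma_t,\cdot).$$
By Itô's formula, Lemma 8(c) applies to $h_i$ with
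$$Q_i=-(\nabla\phi_i+e_i)(1+h_i)=-\nabla\phi_i+Z_i,\qquad Z_i=-h_i\nabla\phi_i-(1+h_i)e_i.$$

Let $\delta\in(0,1]$ be a constant fixed in Step 3, and assume $\Delta_0<1$. Let $[0,T)$ be the maximal interval on which
$$N<\delta\quad\text{and}\quad W_1(\rho_t,\rho^\star)+W_1(\sigma_t,\sigma^\star)<1.$$
On this interval, $|\nabla\psi_i(\rho_t,\sigma_t,\cdot)|\le\|\nabla\psi_i^\star\|_\infty+\ell$. Lemma 7 gives, with constants independent of $T$ and $\delta$,
$$W_1(\mu_t,\tilde\mu_t)+W_2^2(\mu_t,\tilde\mu_t)\le C\eta_t,\qquad\eta_t=e^{-\lambda t}\Delta_0,\tag{12}$$
and likewise for $\nu$. Hence $\|e_i\|_\infty\le C\eta_t$. Asm. 2 and Lemma 8(a) give $\|\nabla\phi_i\|_\infty\le CN$. Consequently,
$$\|Z_i\|\le C(N^2+\eta_t).\tag{13}$$

*Step 2: the Lyapunov inequalities.* Take $k_i,r_i$ and $S_i=S(h_i)$ as in Lemma 8. Let $w_x=W_1(\tilde\rho_t,\rho^\star)$ and $w_y=W_1(\tilde\sigma_t,\sigma^\star)$, and set
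$$m_i=\tau\|\Pi h_i\|^2,\qquad H_i=\tfrac\tau2\|h_i\|^2+D_i=\tfrac12(k_i^2+m_i)+D_i.$$
Since $\alpha_i=\tau/\varsigma_i^2$, Lemmas 1 and 8(a) give the bounds in (3) on $H_i,m_i,S_i$ and $I$. Moreover, $J_x=\langle(1-\Pi)h_x,v\cdot\xi\rangle$ for a field $\xi(x)$ with $|\xi|\le bw_y$. Thus $|J_x|\le bk_xw_y$, and symmetrically for $J_y$. This proves (3).

For the energies, note that $\tau\langle\nabla\phi_i,\nabla_vh_i\rangle=\mathbb E[\tilde V^i\cdot\nabla\phi_i]$. Lemma 8(c) and (6) give, for any $0<\zeta<\min\{\gamma_x,\gamma_y\}$,
$$\begin{aligned}H_i'&=-\gamma_i\tau^2\|\nabla_vh_i\|^2-J_i+\tau\langle Z_i,\nabla_vh_i\rangle\\&\le-(\gamma_i-\zeta)k_i^2-J_i+\frac{\|Z_i\|^2}{4\zeta}.\end{aligned}$$
The last line uses Young's inequality and $\tau^2\|\nabla_vh_i\|^2\ge k_i^2$.

For the correctors, $\mathsf R$ is an isometry with $\mathsf R\Pi=\Pi\mathsf R=\Pi$, so $-\tau\langle\mathsf Rh_i,h_i\rangle\le k_i^2-m_i$. Lemma 8(b) and (c) then give
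$$S_i'\le k_i^2-m_i-\langle\phi_i,h_i\rangle+CN\|Z_i\|.$$
Adding the four tangent inequalities of Asm. 1, taken at $(\tilde\rho_t,\tilde\sigma_t)$ and $(\rho^\star,\sigma^\star)$, yields
$$\sum_i\langle\phi_i,h_i\rangle=\int\phi_x\,d(\tilde\rho_t-\rho^\star)+\int\phi_y\,d(\tilde\sigma_t-\sigma^\star)\ge0.$$
Thus (4) holds up to the displayed error terms, and
$$\Phi'\le-\Psi+\zeta\sum_ip_ik_i^2+C_\zeta\sum_i\big(\|Z_i\|^2+N\|Z_i\|\big).\tag{14}$$

*Step 3: closing the estimate.* Since $k_i^2+m_i=\tau\|h_i\|^2$, Lemma 2 gives $\Psi\ge N^2/C$ and $\Phi\ge N^2/C$. Lemma 1 and the boundedness of $\mathcal A^{-1}$ give $\Phi\le CN^2$.

Fix $\zeta$ small. By (13), (14) and Young's inequality, there is $\lambda_1>0$ with
$$\Phi'\le-\lambda_1N^2+C(N^4+\eta_t^2).$$
Choose $\delta$ so that $C\delta^2\le\lambda_1/2$. Then $\Phi'\le-\lambda_2\Phi+C\eta_t^2$ on $[0,T)$ for some $\lambda_2>0$. Since $\Phi(0)=0$, there is $\kappa\in(0,\lambda]$ such that
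$$N_t^2\le Ce^{-\kappa t}\Delta_0^2\qquad(t<T).$$
With (12), this also gives $W_1(\rho_t,\rho^\star)+W_1(\sigma_t,\sigma^\star)\le C\Delta_0$. If $\Delta_0$ is small enough, both quantities defining $T$ stay below half their limits. By continuity, $T=\infty$.

*Step 4: return to the true laws.* Talagrand's inequality and $\mathrm{KL}\le\chi^2$ give $W_2^2(\tilde\mu_t,\mu^\star)\le CN_t^2$, and likewise for $\tilde\nu_t$. Together with (12), this proves $\Delta_t^2\le Ce^{-\kappa t}\Delta_0$.

For $t\ge1$, apply Lemma 6 on $[t-1,t]$ to the true and the stationary dynamics. Their forces differ by at most $\ell\sup_{s\in[t-1,t]}\Delta_s$, which proves the relative entropy bound.

Finally, Talagrand's inequality and Lemma 1 give
$$W_1^2(\rho,\rho^\star)/C\le F_x(\rho)\le C\,\mathrm{KL}(\rho|\rho^\star)$$
for all $\rho$, and likewise for $y$. The bound on $\mathrm{NI}$ follows from Lemma 1 and data processing. ∎

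## D PROOFS OF COR. 1 AND PROP. 1

### D.1 Proof of Cor. 1

The assumptions include bounded $\nabla\psi_i$. Since $d\rho^\star/dg_1\le e^{2M/\tau}$, the Gaussian Talagrand inequality gives
$$W_2^2(\rho^\star,g_1)\le2\,\mathrm{KL}(\rho^\star|g_1)\le4M/\tau.$$
A 1-Lipschitz function has standard deviation at most one under $g_1$. An optimal coupling and the triangle inequality in $L^2$ then give $\varsigma_x\le1+2\sqrt{M/\tau}$, and likewise for $y$. Hence $\alpha_i\ge\tau^2/(\sqrt\tau+2\sqrt M)^2$, and the friction condition implies $b<b_*$.

By Anonymous (2026, Cor. 1), $K$ rounds of the anchored scheme take finite Langevin time and give $\mathrm{NI}(\rho_K,\sigma_K)=O(1/K)$. By Lemma 1 and Talagrand's inequality, $(\rho_K,\sigma_K)$ converges to equilibrium in $W_2$. Fix $K_0$ such that $(\rho_{K_0}\otimes g_\tau,\sigma_{K_0}\otimes g_\tau)$ satisfies $\Delta_0\le r$. Start (1) from this pair and apply Thm. 2. ∎

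### D.2 Proof of Prop. 1

The forces are $\alpha x+b\,\mathbb EY$ and $\alpha y-b\,\mathbb EX$, and both equilibrium laws are $\mathcal N(0,\tau/\alpha)$. The assumptions follow directly. A translate of the equilibrium remains a translate, and along it $\mathcal H_t$ is a positive definite quadratic form in the four means. The means solve a linear system with characteristic polynomial
$$(z^2+\gamma_xz+\alpha)(z^2+\gamma_yz+\alpha)+b^2.$$
As in Anonymous (2026), with $\alpha$ in place of $\tau$, its third Hurwitz determinant is $(\gamma_x+\gamma_y)^2(\alpha\gamma_x\gamma_y-b^2)$. If $b\ge b_*$, some root therefore has nonnegative real part. Small multiples of the corresponding real solution prove part 1.

For part 2, let $z=-a+\mathrm i\omega$ be the root of $z^2+\gamma z+\alpha=\mathrm ib$ with the larger real part. Then $0<a<\gamma/2$, and $\mathcal H_t$ has exponential rate $2a$ along the associated real solution. Taking real and imaginary parts gives $\omega^2=\alpha-a(\gamma-a)$ and $b=\omega(\gamma-2a)$. Hence
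$$\theta^2=\Big(1-\frac{2a}\gamma\Big)^2\Big(1-\frac{a(\gamma-a)}\alpha\Big).$$
Both factors lie in $(0,1)$, so $\theta\le1-2a/\gamma$ and $\theta^2\le1-a\gamma/(2\alpha)$. It follows that
$$2a\le(1-\theta)\min\Big\{\gamma,\frac{8\alpha}\gamma\Big\}\le10\,(1-\theta)\,\frac{\alpha\gamma}{2\alpha+\gamma^2}.\qquad∎$$
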